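# Optimal Thresholds for Mismatched CUSUM: A Counterexample and a Short Proof of the Corrected Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUSUM rule raises an alarm when a reflected random walk reaches a threshold. Cooper and Meyn choose the threshold to minimize the mean delay plus $\kappa$ times the mean eagerness. Their main theorem expands the optimal threshold and cost with error $o(1)$ as $\kappa\to\infty$, and both expansions contain the term $\frac12\log\log\kappa$.

That theorem is false as stated: it fails for i.i.d. Gaussian observations with a geometric change time. Its hypotheses do give the leading term, but no error bound better than $o(\log\kappa)$.

We prove a corrected expansion, with error $o(1)$, for a class of hidden Markov models in which the change time may depend on the observations. It has no $\log\log\kappa$ term. The proof stops two martingales and applies the renewal theorem.

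## 1 Introduction

In quickest change detection, the statistics of a sequence $\{Y_k\}$ change at an unobserved time $\tau_a$, and one seeks a stopping time $\tau_s$ close to it. For a function $F$ and a threshold $H>0$, the CUSUM rule [10] is

$$
\mathcal X_0=0,\qquad \mathcal X_{n+1}=(\mathcal X_n+F_{n+1})_+,\qquad \tau_s=\min\{n:\mathcal X_n\ge H\},\tag{1}
$$

where $F_n=F(Y_n)$. The rule is called mismatched because $F$ need not be a log likelihood ratio. Its mean detection delay, mean detection eagerness and cost are

$$
\mathsf{MDD}=\mathsf E(\tau_s-\tau_a)_+,\qquad \mathsf{MDE}=\mathsf E(\tau_a-\tau_s)_+,\qquad J(H,\kappa)=\mathsf{MDD}+\kappa\,\mathsf{MDE}.\tag{2}
$$

Let $J^*(\kappa)=\inf_HJ(H,\kappa)$. Let $H^*(\kappa)$ be any threshold with $J(H^*(\kappa),\kappa)=J^*(\kappa)+o(1)$, for instance a minimizer if one exists. The approximations of interest have the form

$$
\begin{aligned}
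H^*(\kappa)&=\frac{\log\kappa+a\log\log\kappa+\beta}{\upsilon}+o(1),\\
J^*(\kappa)&=\frac{\log\kappa+a\log\log\kappa+\alpha}{m_1\upsilon}+o(1).
\end{aligned}\tag{3}
$$

Here $m_1$ is the post-change drift and $\upsilon>0$ is an exponent defined below. The main theorem of Cooper and Meyn [1, Prop. 3.1] asserts (3) with $a=\frac12$.

**Contributions** We do not prove that theorem as stated, because it is false. We establish the following instead.

**1.** *A counterexample.* Prop. 2.1 gives models satisfying every hypothesis of the theorem for which $J^*(\kappa)\le\log\kappa/(m_1\upsilon)+O(1)$.

**2.** *What the original hypotheses imply.* They give the leading terms of (3) with error $o(\log\kappa)$ (Prop. 2.2). For the cost, this error bound cannot be improved (Prop. 2.3).

**3.** *The corrected theorem.* Under Markovian hypotheses, (3) holds with $a=0$ and explicit constants (Prop. 3.1). These hypotheses are verified for irreducible non-arithmetic models with finitely many hidden states (Corollary 3.2). For i.i.d. observations, a factor $n^a$ in the tail of $\tau_a$ produces exactly the term $a\log\log\kappa$ (Corollary 3.3).

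The proof of Prop. 3.1 needs no sample-path large deviations, convex duality or Laplace approximation.

**Literature** The leading terms of (3) are due to Cooper and Meyn. They appear for i.i.d. observations in [2, Prop. 2.2], and [1] credits them to an earlier extended abstract. The simulations in [2] show a nearly constant gap between $H^*(\kappa)$ and $\log\kappa/\upsilon$, as Prop. 3.1 predicts.

The tools used here are classical. Exponential twisting followed by the renewal theorem is the standard route to the Cramér–Lundberg estimate [6], and Siegmund [11] applies it to CUSUM run lengths. Martingales for the CUSUM stopping time appear in Kennedy [8]. The bound in Prop. 2.1 is a discounted form of the familiar Shiryaev–Roberts martingale bound.

The closest Bayesian results are the higher-order approximations for Shiryaev's rule by Tartakovsky and Veeravalli [12] and, for hidden Markov models, by Fuh and Tartakovsky [7]. Overshoot limits for Markov random walks are treated by Kesten [9] and Alsmeyer [3]. A spectral characterization of the tail exponent of a killed Markov-modulated process is given in [4].

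**Organization** Section 2 concerns the hypotheses of [1]. Section 3 states the corrected theorem, Section 4 evaluates its constants in examples, and Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2 Performance under Conditional Independence

### 2.1 Notation and assumptions

Put $S_n=F_1+\dots+F_n$ and $L_n=\max_{0\le k\le n}(-S_k)$, with $S_0=0$. Then $\mathcal X_n=S_n+L_n$. Write $L_\infty=\lim L_n$, and let $R=\mathcal X_{\tau_s}-H$ be the overshoot.

In the conditionally independent (C.I.) model, $Y_k=X_k^0$ for $k<\tau_a$ and $Y_k=X_k^1$ for $k\ge\tau_a$, where $X^0$, $X^1$ and $\tau_a$ are independent. Each sequence $F_k^i=F(X_k^i)$ is stationary, with mean $m_i$ and partial sums $S_n^i$. The limit

$$
\varrho=-\lim_{n\to\infty}n^{-1}\log\mathsf P\{\tau_a\ge n\}\tag{4}
$$

is assumed to exist in $(0,\infty)$. The remaining hypotheses of [1, Prop. 3.1] are as follows; our $\upsilon$ is denoted $\upsilon_+$ there.

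**A.CI.** *Assumptions for the C.I. model.*

(i) $\operatorname{ess\,sup}F_1^0>\varrho$ and $m_0<0<m_1$.

(ii) With $T_H^1=\inf\{n\ge1:S_n^1\ge H\}$, the limit $\mathcal V_\infty=\lim_{H\to\infty}[\mathsf ET_H^1-H/m_1]$ exists in $\mathbb R$.

(iii) The limit $\Upsilon_0(\theta)=\lim n^{-1}\log\mathsf Ee^{\theta S_n^0}$ defines a convex extended-valued function. There are $0<\upsilon_0<\upsilon$ with $\Upsilon_0(\upsilon_0)=0$ and $\Upsilon_0(\upsilon)=\varrho$. The function is $C^2$ near $[0,\upsilon]$, and $\check m:=\Upsilon_0'(\upsilon)>\Upsilon_0'(\upsilon_0)>0$.

(iv) For each $T$, the linearly interpolated paths $t\mapsto S^0_{Ht}/H$ satisfy a large deviations principle in $C[0,T]$ with speed $H$. Its rate function is good. It equals $\int_0^TI_0(\dot\phi)\,dt$ on absolutely continuous paths starting at zero, and is infinite otherwise. Here $I_0$ is the convex dual of $\Upsilon_0$.

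Let $\mathsf P_0$ be the law under which $Y_k=X_k^0$ for all $k$. Put $w(n)=\mathsf E(\tau_a-n)_+$ and $w(\infty)=0$. Then

$$
\mathsf{MDE}=\mathsf E_0\,w(\tau_s),\qquad \mathsf{MDD}\le\mathsf ET_H^1=H/m_1+O(1).\tag{5}
$$

The identity follows from independence. The inequality holds because $\mathcal X_{\tau_a+n}\ge S^1_{\tau_a+n}-S^1_{\tau_a}$, and the process on the right has the law of $S^1$.

### 2.2 A counterexample

Throughout, $K=1/(e^\varrho-1)$.

**Proposition 2.1 (Failure of the expansion with $a=\frac12$).** *Suppose that A.CI holds, that $\mathsf P\{\tau_a\ge n\}=e^{-\varrho n}$, and that $\mathsf E[e^{\upsilon F^0_{n+1}}\mid X_0^0,\dots,X_n^0]=e^\varrho$. The last condition is automatic when $X^0$ is i.i.d. Then*

$$
\mathsf{MDE}\le K(K+1)e^{-\upsilon H}\quad\text{for all }H>0,\qquad J^*(\kappa)\le\frac{\log\kappa}{m_1\upsilon}+O(1).\tag{6}
$$

*In particular, (3) fails with $a=\frac12$, whatever the value of $\alpha$.*

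**Proof.** We have $e^{\upsilon\mathcal X_{n+1}}\le1+e^{\upsilon\mathcal X_n}e^{\upsilon F_{n+1}}$ and $1+K=e^\varrho K$. Hence $e^{-\varrho n}(e^{\upsilon\mathcal X_n}+K)$ is a nonnegative $\mathsf P_0$-supermartingale. Optional stopping gives
$$e^{\upsilon H}\,\mathsf E_0e^{-\varrho\tau_s}\le1+K.$$
Since $w(n)=Ke^{-\varrho n}$, the first bound follows from (5). For the second, take $H=\log\kappa/\upsilon$ and use (5) again. ∎

A concrete instance has i.i.d. observations with

$$
F(y)=y,\qquad X_k^0\sim N(-\tfrac14,1),\qquad X_k^1\sim N(1,1),\qquad \mathsf P\{\tau_a\ge n\}=e^{-n/4}.\tag{7}
$$

Here $\Upsilon_0(\theta)=\theta^2/2-\theta/4$, $\upsilon_0=\frac12$ and $\upsilon=m_1=1$, so (i) and (iii) hold. Part (ii) follows from Wald's identity, since the mean overshoot converges for a non-arithmetic walk with positive mean and finite variance [11, Ch. VIII]. Part (iv) is Mogulskii's theorem for i.i.d. increments with all exponential moments finite [5, §5.1]. The increments are also strongly non-lattice.

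The error in [1] is in its Sections A.1–A.2, where $\mathsf{MDE}$ is written as a sum of probabilities. Large deviations theory determines each term only up to a factor $e^{o(H)}$, but the sum is evaluated as if that factor were $1+o(1)$. The result is a multiple of $\sqrt H\,e^{-\upsilon H}$, which contradicts (6). The factor $\sqrt H$ is the origin of $\frac12\log\log\kappa$.

### 2.3 First-order approximations

**Proposition 2.2 (Leading terms).** *Under A.CI, $H^*(\kappa)\sim\log\kappa/\upsilon$ and $J^*(\kappa)\sim\log\kappa/(m_1\upsilon)$.*

**Proposition 2.3 (No better error bound).** *Let $\Delta:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\Delta(t)=o(t)$. There is a model satisfying A.CI, with the same $m_0,m_1,\varrho,\Upsilon_0,\mathcal V_\infty$ as (7), for which*
$$J^*(\kappa)\le\log\kappa-\Delta(\log\kappa)+O(1).$$
*The model can be chosen to have i.i.d. $X^0$ and $X^1$. Alternatively, it can be chosen to have a geometric change time.*

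An expansion with error $o(1)$ therefore requires more information about both the change time and the pre-change process.

## 3 Performance for Hidden Markov Models

### 3.1 Model and assumptions

Let $\Phi$ be a time-homogeneous Markov chain on a standard Borel space, partitioned as $\Omega=\Omega_0\cup\Omega_1$. The law of $(\Phi_{n+1},F_{n+1})$ given the joint history $\mathcal F_n$ depends only on $\Phi_n$. The set $\Omega_1$ is absorbing, $\tau_a$ is its hitting time, and $\mathsf P\{\tau_a>0\}>0$. A subscript $z$ indicates $\Phi_0=z$.

Put $T_h=\min\{n\ge0:S_n\ge h\}$. A *test function* is a bounded measurable function on $\Omega\times\mathbb R_+$ that is continuous in its second argument. We say that *the overshoot converges on $\Omega_i$* to a probability measure $\nu$ if
$$\lim_{h\to\infty}\mathsf E_zf(\Phi_{T_h},S_{T_h}-h)=\nu(f)$$
for every $z\in\Omega_i$ and every test function $f$.

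**A.M.** *Assumptions for the Markov model.*

(i) The function $c(z)=\mathsf E_z\tau_a$ is bounded. Also $\sum_{j\ge0}\psi(j)<\infty$, where $\psi(t)=\sup_z\mathsf E_z(|F_1|-t)_+$.

(ii) For some $m_1>0$, Poisson's equation $\mathsf E_z[F_1+g(\Phi_1)]=m_1+g(z)$ has a bounded solution $g$ on $\Omega_1$.

(iii) For some $\upsilon>0$ there is a positive function $r$ on $\Omega_0$, with $r$ and $1/r$ bounded, such that
$$\mathsf E_z[e^{\upsilon F_1}r(\Phi_1);\ \Phi_1\in\Omega_0]=r(z),\qquad z\in\Omega_0.$$
Normalize $r$ so that $\mathsf E[r(\Phi_0);\tau_a>0]=1$, and define the *twisted law* by

$$
d\check{\mathsf P}=r(\Phi_n)e^{\upsilon S_n}\mathbf 1\{\tau_a>n\}\,d\mathsf P\quad\text{on }\mathcal F_n.\tag{8}
$$

The density is a martingale, and $\check{\mathsf P}$ is a Markov model of the same type on $\Omega_0$.

(iv) The overshoot converges on $\Omega_1$ under $\mathsf P$, to a limit $\nu_1$. It converges on $\Omega_0$ under $\check{\mathsf P}$, to a limit $\nu_0$.

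Parts (i)–(iii) force $S_n\to\infty$ under both laws, by (15) and (16) below, so $T_h$ is finite. Part (iv) concerns only unreflected walks and plays the role of A.CI (ii).

The exponent $\upsilon$ has the same meaning as in Section 2. Indeed, (8) shows that $\mathsf E[e^{\upsilon S_n}\mid\tau_a>n]$ is of exact order $1/\mathsf P\{\tau_a>n\}$.

Extend $g$ to $\Omega_0$ by $g(z)=\mathsf E_z[S_{\tau_a}+g(\Phi_{\tau_a})]$. The extension is bounded, since $\mathsf E_z|S_{\tau_a}|\le\psi(0)c(z)$.

### 3.2 Threshold and cost approximations

Let $f_0(z,y)=e^{-\upsilon y}c(z)/r(z)$ and $f_1(z,y)=y+g(z)$, and put

$$
C=\check{\mathsf E}[e^{\upsilon L_\infty}]\,\nu_0(f_0),\qquad V=\frac{\nu_1(f_1)-\mathsf EL_\infty-\mathsf Eg(\Phi_0)}{m_1}.\tag{9}
$$

**Proposition 3.1 (Corrected expansion).** *Under A.M, the constant $C$ is finite and positive, $V$ is finite, and as $H\to\infty$,*

$$
\mathsf{MDE}\sim Ce^{-\upsilon H},\qquad \mathsf{MDD}=H/m_1+V+o(1).\tag{10}
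$$

*Consequently (3) holds with*
$$a=0,\qquad \beta=\log(m_1\upsilon C),\qquad \alpha=1+\beta+m_1\upsilon V.$$

The proof, in Sections A.1 and A.2, consists of letting $H\to\infty$ in two exact identities:

$$
e^{\upsilon H}\,\mathsf{MDE}=\check{\mathsf E}\big[e^{\upsilon L_{\tau_s}}f_0(\Phi_{\tau_s},R)\big],\tag{11}
$$

$$
m_1\mathsf{MDD}-H=\mathsf E\big[f_1(\Phi_{\tau_s},R)-L_{\tau_s}-g(\Phi_0)\big].\tag{12}
$$

Under either law the walk drifts upward, so reflection eventually ceases. The overshoot then has the same limit as for the unreflected walk.

For a finite state space, A.M reduces to elementary conditions. Call a law *non-arithmetic* if it is not concentrated on $d\mathbb Z$ for any $d>0$.

**Corollary 3.2 (Finitely many hidden states).** *Let $\Omega$ be finite, and suppose the following.*

*(a) The transition matrix is irreducible on each of $\Omega_0$ and $\Omega_1$, and $\Omega_1$ is reachable from $\Omega_0$.*

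*(b) $\mathsf E_zF_1^2<\infty$ for all $z$, and the stationary mean $m_1$ of $F_1$ on $\Omega_1$ is positive.*

*(c) The matrix $\mathsf E_z[e^{\theta F_1};\Phi_1=z']$, indexed by $z,z'\in\Omega_0$, has spectral radius one at $\theta=\upsilon>0$ and is finite for some $\theta>\upsilon$.*

*(d) Each $\Omega_i$ has a state $z_i$ such that, starting from $z_i$ and given a return to it, the value of $S$ at the first return is non-arithmetic.*

*Then A.M holds, and so do the conclusions of Prop. 3.1.*

Model (7) is covered, with $\Phi_n=\mathbf 1\{\tau_a\le n\}$. Hence the threshold formula of [1] fails there as well as the cost formula.

A $\log\log\kappa$ term does appear when the tail of the change time has a polynomial factor.

**Corollary 3.3 (Polynomial factors).** *Consider a C.I. model with $X^0$ and $X^1$ i.i.d., satisfying A.CI (i) and (iii). Suppose that $F_1^0$ and $F_1^1$ are non-arithmetic with finite variance, and that*
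$$\mathsf P\{\tau_a\ge n\}\sim b\,n^ae^{-\varrho n},\qquad b>0,\ a\in\mathbb R.$$
*Then (3) holds with this value of $a$, and with*
$$\beta=\log\big(m_1\upsilon\,b\,C_0(\check m\upsilon)^{-a}\big),\qquad \alpha=1+\beta+m_1\upsilon V.$$
*Here $C_0$ is the constant $C$ for the geometric change time $\mathsf P\{\tau_a\ge n\}=e^{-\varrho n}$, and $V$ is given by (14) below.*

## 4 Examples

### 4.1 Model 1. Independent observations

Take the observations of Corollary 3.3 with a geometric change time. Under $\check{\mathsf P}$ the increments are i.i.d., with density $e^{\upsilon x-\varrho}$ relative to the law of $F_1^0$. Also $c/r=K$.

Put $s=\sum_{n\ge1}n^{-1}\check{\mathsf E}e^{-\upsilon(S_n)_+}$. The classical overshoot formula and Spitzer's identity [11, Ch. VIII; 6, Ch. XVIII] state that
$$
\int e^{-\upsilon y}\,d\nu_0=\frac{e^{-s}}{\upsilon\check m},\qquad 
\log\check{\mathsf E}e^{\upsilon L_\infty}=\sum_{n\ge1}\frac{\check{\mathsf E}e^{\upsilon(S_n)_-}-1}{n}.
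$$
Since $e^{\upsilon x_-}-1=e^{-\upsilon x}-e^{-\upsilon x_+}$ and $\check{\mathsf E}e^{-\upsilon S_n}=e^{-\varrho n}$, the last sum is $\log(K+1)-s$. Therefore

$$
C_0=\frac{K(K+1)}{\upsilon\check m}\,e^{-2s}.\tag{13}
$$

For any change time in Corollary 3.3 we may take $g=0$ after the change. Wald's identity gives $\nu_1(f_1)=m_1\mathcal V_\infty$, so (9) becomes

$$
V=\mathcal V_\infty-\mathsf E[S_{\tau_a}+L_\infty]/m_1.\tag{14}
$$

Now $S_{\tau_a}+L_\infty\ge\mathcal X_{\tau_a}$, which has positive mean, so $V<\mathcal V_\infty$. Thus the delay constant $\mathcal V_\infty$ used in [1, Prop. 3.1] also needs correction.

### 4.2 Model 2. An exact solution

Let $F_k^0$ be i.i.d. copies of $\xi_3-\xi_2$, where the $\xi_\lambda$ are independent exponential variables of rate $\lambda$. Let $\mathsf P\{\tau_a\ge n\}=(2/3)^n$. Then $\mathsf Ee^{\theta F_1^0}=3/2$ at $\theta=2$ and at $\theta=-1$, so $\upsilon=K=2$.

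The function $u(x)=2e^{2x}+e^{-x}$ satisfies $\mathsf Eu(-\xi_2)=u(0)$. By lack of memory, $(2/3)^nu(\mathcal X_n)$ is a $\mathsf P_0$-martingale, and $R$ is a copy of $\xi_3$ independent of $\tau_s$. Optional stopping gives
$$\mathsf{MDE}=\frac{2u(0)}{\mathsf Eu(H+\xi_3)}=\frac1{e^{2H}+e^{-H}/8}.$$

This checks (9) independently. The twisted increments are copies of $\xi_1-\xi_4$, so the twisted overshoot is a copy of $\xi_1$. The M/M/1 waiting-time formula gives $\check{\mathsf P}\{L_\infty>x\}=\frac14e^{-3x}$. Hence $C=\frac32\cdot2\cdot\frac13=1$, in agreement with the exact formula.

## 5 Conclusions

The logarithmic hypotheses of [1] determine the leading term of the optimal cost and no more. The design criterion proposed there, maximization of $m_1\upsilon$ over $F$, depends only on that term and is unaffected.

The extra term is hard to detect by simulation: $\frac12\log\log\kappa$ changes by less than $0.45$ over $25\le\kappa\le2000$.

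Two extensions are not treated here. Corollary 3.2 requires irreducibility, whereas [1] allows uni-chain models. Prop. 3.1 requires bounded $g$ and $r$, which excludes the Gaussian autoregressive example of [1].

## References

[1] A. Cooper and S. Meyn. Quickest change detection using mismatched CUSUM. arXiv:2409.07948. Numbering refers to the version dated August 21, 2026.

[2] A. Cooper and S. Meyn. Reinforcement learning design for quickest change detection. arXiv:2403.14109, 2024.

[3] G. Alsmeyer. On the Markov renewal theorem. *Stochastic Process. Appl.* 50:37–56, 1994.

[4] B. K. Beare, W.-K. Seo and A. A. Toda. Tail behavior of stopped Lévy processes with Markov modulation. arXiv:2009.08010.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

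[7] C.-D. Fuh and A. G. Tartakovsky. Asymptotic Bayesian theory of quickest change detection for hidden Markov models. arXiv:1607.00624.

[8] D. P. Kennedy. Some martingales related to cumulative sum tests and single-server queues. *Stochastic Process. Appl.* 4, 1976.

[9] H. Kesten. Renewal theory for functionals of a Markov chain with general state space. *Ann. Probab.* 2:355–386, 1974.

[10] E. S. Page. Continuous inspection schemes. *Biometrika* 41, 1954.

[11] D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

[12] A. G. Tartakovsky and V. V. Veeravalli. General asymptotic Bayesian theory of quickest change detection. *Theory Probab. Appl.* 49, 2005.

## A Appendix

### A.1 Eagerness and delay

**Lemma A.1.** *Assume A.M. Let $(\mathsf Q,i)$ be $(\mathsf P,1)$ or $(\check{\mathsf P},0)$, and suppose that $S_n\to\infty$ $\mathsf Q$-a.s. For every test function $f$ and every integrable $\mathcal F_\infty$-measurable $W$,*
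$$\lim_{H\to\infty}\mathsf E_{\mathsf Q}[Wf(\Phi_{\tau_s},R)]=\mathsf E_{\mathsf Q}[W]\,\nu_i(f).$$

**Proof.** By $L^1$ approximation, we may take $W$ bounded and $\mathcal F_k$-measurable. Fix $n\ge k$ and switch off reflection after time $n$. That is, let $\tau'$ be the first $j\ge n$ with $S_j+L_n\ge H$, and let $R'$ be the overshoot at $\tau'$.

On $\{\Phi_n\in\Omega_i\}$, the Markov property and A.M (iv) with $h=H-\mathcal X_n$ give
$$\mathsf E_{\mathsf Q}[f(\Phi_{\tau'},R')\mid\mathcal F_n]\to\nu_i(f).$$
On $\{L_\infty=L_n,\ \tau_s>n\}$ we have $(\tau',R')=(\tau_s,R)$. Also $\mathsf Q\{\tau_s\le n\}\to0$ as $H\to\infty$. The upper limit of the error in the lemma is therefore at most
$$4\|W\|_\infty\|f\|_\infty\,\mathsf Q\{\Phi_n\notin\Omega_i\text{ or }L_\infty>L_n\}.$$
This tends to zero as $n\to\infty$. ∎

**Lemma A.2.** *Under A.M, $e^{\upsilon H}\mathsf{MDE}\to C\in(0,\infty)$.*

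**Proof.** By (8),

$$
\check{\mathsf E}e^{\upsilon L_\infty}\le\sum_{n\ge0}\check{\mathsf E}e^{-\upsilon S_n}=\sum_{n\ge0}\mathsf E[r(\Phi_n);\tau_a>n]\le\|r\|_\infty\mathsf E\tau_a<\infty.\tag{15}
$$

In particular, $S_n\to\infty$ and $\tau_s<\infty$ $\check{\mathsf P}$-a.s. The Markov property and (8) give
$$
\mathsf{MDE}=\sum_n\mathsf E[c(\Phi_n);\ \tau_s=n<\tau_a]=\check{\mathsf E}\big[e^{-\upsilon S_{\tau_s}}c(\Phi_{\tau_s})/r(\Phi_{\tau_s})\big].
$$
Substituting $S_{\tau_s}=H+R-L_{\tau_s}$ yields (11). By (15), $e^{\upsilon L_{\tau_s}}\to e^{\upsilon L_\infty}$ in $L^1(\check{\mathsf P})$. Now apply Lemma A.1 with $W=e^{\upsilon L_\infty}$ and the strictly positive test function $f_0$. ∎

**Lemma A.3.** *Under A.M, $\mathsf{MDD}-H/m_1\to V\in\mathbb R$. Only parts (i), (ii) and the post-change half of (iv) are needed.*

**Proof.** By Poisson's equation and the extension of $g$,
$$M_n=S_n+g(\Phi_n)-g(\Phi_0)-m_1(n-\tau_a)_+$$
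is a martingale. Its increments have bounded conditional second moments, because $\mathsf E_zF_1^2\le2\sum_j\psi(j)$.

Doob's inequality on the blocks $[2^jN,2^{j+1}N]$ shows that $|M_n|\le m_1n/4$ for all $n\ge N$, with probability $1-O(1/N)$. Markov's inequality gives $\mathsf P_z\{\tau_a>N/2\}=O(1/N)$. Thus, uniformly in $z$,

$$
\mathsf P_z\{S_n\ge m_1n/4-2\|g\|_\infty\text{ for all }n\ge N\}=1-O(1/N).\tag{16}
$$

Hence $S_n\to\infty$ a.s., and we can fix $N$ such that $\mathsf P_z\{S_n>1\text{ for all }n\ge N\}\ge\frac12$ for every $z$.

We have $\mathcal X_{k+n}\ge\mathcal X_k+S_{k+n}-S_k$. So after any visit to a unit interval, $\mathcal X$ leaves it forever within $N$ steps with conditional probability at least $\frac12$. The expected number of visits to the interval is therefore at most $2N$. Summing over unit intervals gives $\mathsf E\tau_s\le2N\lceil H\rceil$ and, for integers $k\ge0$,
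$$
\begin{aligned}
\mathsf EL_\infty&=\sum_n\mathsf E(\mathcal X_n+F_{n+1})_-\le\sum_n\mathsf E\psi(\mathcal X_n)\le2N\sum_{j\ge0}\psi(j),\\
\mathsf E(R-k)_+&\le\sum_n\mathsf E[\psi(k+H-\mathcal X_n);\ \mathcal X_n<H]\le2N\sum_{j\ge k}\psi(j).
\end{aligned}
$$

Since $\mathsf E\tau_s<\infty$, optional stopping gives $\mathsf EM_{\tau_s}=0$, which is (12). By monotone convergence, $\mathsf EL_{\tau_s}\to\mathsf EL_\infty<\infty$.

Finally, apply Lemma A.1 with $W=1$ and $f(z,y)=\min(y,k)+g(z)$, and let $k\to\infty$. The bound on $\mathsf E(R-k)_+$ is uniform in $H$, so $\mathsf Ef_1(\Phi_{\tau_s},R)\to\nu_1(f_1)<\infty$. ∎

### A.2 Optimizing the threshold

**Lemma A.4.** *(a) If $\mathsf{MDD}\sim H/m_1$ and $\log\mathsf{MDE}\sim-\upsilon H$, then $H^*\sim\log\kappa/\upsilon$ and $J^*\sim\log\kappa/(m_1\upsilon)$.*

*(b) If $\mathsf{MDD}=H/m_1+V+o(1)$ and $\mathsf{MDE}\sim CH^ae^{-\upsilon H}$ with $C>0$, then (3) holds with $\beta=\log(m_1\upsilon^{1-a}C)$ and $\alpha=1+\beta+m_1\upsilon V$.*

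**Proof.** (a) The thresholds $(1+\varepsilon)\log\kappa/\upsilon$, for arbitrary $\varepsilon>0$, give $J^*\le(1+o(1))\log\kappa/(m_1\upsilon)$. Therefore $\mathsf{MDE}(H^*)=O(\kappa^{-1}\log\kappa)$.

Since $\mathsf{MDE}$ is positive and nonincreasing, this forces $H^*\to\infty$, and then $\upsilon H^*\ge(1-o(1))\log\kappa$. Both claims now follow from $H^*/m_1\sim\mathsf{MDD}(H^*)\le J^*+o(1)$.

(b) Put $H_\kappa=(\log\kappa+a\log\log\kappa+\beta)/\upsilon$. The choice of $\beta$ gives $\kappa\,\mathsf{MDE}(H_\kappa)\to1/(m_1\upsilon)$, so $J(H_\kappa,\kappa)$ has the expansion claimed for $J^*$.

Let $x=\upsilon(H^*-H_\kappa)$. By (a), $H^*/H_\kappa\to1$. Hence, for some $\varepsilon_\kappa\to0$,
$$m_1\upsilon\,[J(H^*,\kappa)-J(H_\kappa,\kappa)]=x+e^{-x+\varepsilon_\kappa}-1+o(1).$$
The left side is at most $o(1)$. The function $y+e^{-y}-1$ is bounded below by a positive constant outside any neighborhood of zero. Taking $y=x-\varepsilon_\kappa$ gives $x\to0$, and both expansions follow. ∎

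**Proof of Prop. 3.1.** Combine Lemmas A.2, A.3 and A.4 (b). ∎

### A.3 Proofs of the corollaries

We use the classical renewal theorem in the following form [6, Ch. XI]. Let a random walk have i.i.d. non-arithmetic steps with finite positive mean. As $t\to\infty$, its overshoot on first exceeding $t$ converges in law to an absolutely continuous variable $R_\infty$, whatever the starting point. Moreover, the expected number of visits to any unit interval is at most a constant $B$.

**Proof of Corollary 3.2.** Parts (i) and (ii) of A.M are standard for finite chains, and (iii) is the Perron–Frobenius theorem. Part (iv) is a case of the Markov renewal theorem [9, 3], which we derive for completeness.

Work under $\mathsf P$ on $\Omega_1$ or under $\check{\mathsf P}$ on $\Omega_0$, and write $\mathsf P,\mathsf E$ for either. Cut the path into cycles at its visits to $z_i$. By (b) and (c), the sum $D$ of $|F_n|$ over a cycle is integrable. The values of $S$ at these visits form a random walk. Its steps are non-arithmetic by (d), and have positive mean because $S_n\to\infty$.

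For any level $t$, the probability that some cycle starts at or below $t$ and reaches $t+\ell$ is at most
$$\delta(\ell)=B\sum_{j\ge0}\mathsf P\{D\ge\ell+j\},$$
and $\delta(\ell)\to0$ as $\ell\to\infty$. The initial segment, before the first visit, reaches $h$ with probability $o(1)$ as $h\to\infty$. In particular $S_{T_h}-h$ is tight as $h\to\infty$.

Fix a test function $f$, and let $\varphi(h)=\mathsf E_{z_i}f(\Phi_{T_h},S_{T_h}-h)$ for $h\in\mathbb R$. This function is bounded and left-continuous, so it has at most countably many discontinuities.

Let $\eta$ be the first visit to $z_i$ at which $S>h-\ell$. Then $\mathsf P_z\{T_h<\eta\}\le\delta(\ell)+o(1)$, and the strong Markov property gives
$$\big|\mathsf E_zf(\Phi_{T_h},S_{T_h}-h)-\mathsf E_z\varphi(h-S_\eta)\big|\le2\|f\|_\infty\delta(\ell)+o(1).$$
By the renewal theorem, $\mathsf E_z\varphi(h-S_\eta)\to\mathsf E\varphi(\ell-R_\infty)$. Letting $\ell\to\infty$ shows that the limit in (iv) exists and does not depend on $z$. By tightness it is given by a probability measure. ∎

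**Proof of Corollary 3.3.** For the delay, let $\Phi_n=n$ before the change, with a single absorbing state afterwards. Then $c(n)=w(n)/\mathsf P\{\tau_a>n\}$ is bounded, and Lemma A.3 applies with $g=0$ on $\Omega_1$.

For the eagerness, use the twisted law of the geometric model, for which $f_0=Ke^{-\upsilon y}$. By (5),
$$
\frac{e^{\upsilon H}\mathsf{MDE}}{bH^a}=\check{\mathsf E}\big[W_H\,e^{\upsilon L_{\tau_s}}Ke^{-\upsilon R}\big],\qquad W_H=\frac{w(\tau_s)e^{\varrho\tau_s}}{bKH^a}.
$$
We have $w(n)\sim bKn^ae^{-\varrho n}$, and $\tau_s/H\to1/\check m$ $\check{\mathsf P}$-a.s. by the strong law. Hence $W_H\to\check m^{-a}$ a.s., and $W_H$ is at most a constant times $(\tau_s/H)^a$. Moreover,
$$\check{\mathsf P}\{\tau_s>n\}\le\check{\mathsf P}\{S_n<H\}\le e^{\upsilon H-\varrho n},\qquad \frac H{\tau_s}\le\sup_n\frac1n\sum_{k\le n}|F_k|.$$
The supremum has all moments by the maximal inequality for averages. Thus $\tau_s/H$ and $H/\tau_s$ are bounded in every $L^q$, $q<\infty$, for $H\ge1$. It follows that $W_H\to\check m^{-a}$ in every such $L^q$.

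For $p>1$ close to one,
$$\check{\mathsf E}e^{p\upsilon L_\infty}\le\sum_ne^{n[\Upsilon_0(\upsilon-p\upsilon)-\varrho]}<\infty.$$
Hölder's inequality therefore lets us replace $W_H$ by its limit. By (11) and Lemma A.2, $\mathsf{MDE}\sim bC_0(H/\check m)^ae^{-\upsilon H}$. Apply Lemma A.4 (b). ∎

### A.4 First-order theory

**Proof of Prop. 2.2.** We check the hypotheses of Lemma A.4 (a).

*Delay.* By Birkhoff's theorem, $S_n^1/n\to\mu$ a.s. for a random variable $\mu$ of mean $m_1$. Hence $\mathcal X_n/n\to\mu_+$ and $(\tau_s-\tau_a)_+/H\to1/\mu_+$, with $1/0=\infty$. Fatou's lemma and Jensen's inequality give
$$\liminf\mathsf{MDD}/H\ge\mathsf E[1/\mu_+]\ge1/m_1.$$
The matching upper bound is in (5).

*Eagerness, upper bound.* The level sets in A.CI (iv) are compact, hence equicontinuous. So the infimum of the rate function over the closed set $\{\max_{t\le\varepsilon}|\phi(t)|\ge1\}$ tends to infinity as $\varepsilon\downarrow0$. It follows that $H^{-1}\log\mathsf P\{|F_1^0|\ge H\}\to-\infty$. Each $S_k^0$ therefore has all exponential moments.

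Fix $0<\theta<\upsilon$, so that $\Upsilon_0(\theta)<\varrho$ by convexity. If $\tau_s=n$, then $S_n-S_{n-k}\ge H$ for some $1\le k\le n$. By (5), stationarity and Chernoff's bound,
$$\mathsf{MDE}\le e^{-\theta H}\sum_{k\ge1}\mathsf E[e^{\theta S_k^0}]\sum_{n\ge k}w(n).$$
By (4), the $k$th term is $e^{k[\Upsilon_0(\theta)-\varrho+o(1)]}$, so the series converges. Letting $\theta\uparrow\upsilon$ gives $\limsup H^{-1}\log\mathsf{MDE}\le-\upsilon$.

*Eagerness, lower bound.* Fix $T>1/\check m$ and put $n=\lceil TH\rceil$. Then $\mathsf{MDE}\ge\mathsf P\{\tau_a>n\}\,\mathsf P_0\{\tau_s\le n\}$. The event $\tau_s\le n$ occurs whenever the scaled path lies in the open set $\{\phi(T)>1\}$. This set contains the line $\phi(t)=\check mt$, whose rate is $T(\upsilon\check m-\varrho)$.

By (4) and A.CI (iv), $\liminf H^{-1}\log\mathsf{MDE}\ge-T\upsilon\check m$. Let $T\downarrow1/\check m$. ∎

**Proof of Prop. 2.3.** For $j\ge1$ put $\theta_j=1+1/j$ and
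$$d_j=\sup_{H\ge0}[\Delta(2H)-H/j]\in[0,\infty).$$
Draw a random index $N$ with $\mathsf P\{N=j\}$ proportional to $2^{-j}e^{-d_j}$. Modify (7) in one of two ways:

- Given $N=j$, the change time is geometric with exponent $\Upsilon_0(\theta_j)$. These exponents decrease to $\frac14$.
- Given $N=j$, the pre-change variance is $\sigma_j^2=(1+\theta_j)/(2\theta_j^2)$. These variances increase to $1$.

Neither modification changes $m_0,m_1,\varrho,\Upsilon_0$ or $\mathcal V_\infty$. It remains to check A.CI (iv) for the second. Its scaled path is $-t/4+\sigma_N\omega(t)$, where $\omega$ is a scaled standard Gaussian walk.

The large deviations lower bound follows by conditioning on $N=j$ and letting $j\to\infty$. For the upper bound, let $\Gamma$ be closed. The set of $\omega$ with $-t/4+\sigma\omega\in\Gamma$ for some $\sigma\in[\sigma_1,1]$ is then closed. On that set, $\frac12\int\dot\omega^2$ is at least the infimum over $\Gamma$ of the rate function of (7). Mogulskii's theorem for $\omega$ gives the bound.

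In either model, conditioning on $N=j$ gives i.i.d. observations and a geometric change time with exponent at least $\frac14$, with $\theta_j$ in place of $\upsilon$. Applying (6) conditionally,
$$\mathsf{MDE}=O\Big(e^{-H}\sum_j2^{-j}e^{-d_j-H/j}\Big)=O\big(e^{-H-\Delta(2H)}\big).$$
Take $H=\log\kappa-\Delta(\log\kappa)$. For large $\kappa$ we have $2H\ge\log\kappa$, so $\kappa\,\mathsf{MDE}=O(1)$. The delay bound in (5) completes the proof. ∎
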